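# Querying Only Complete Solutions: A Square-Root Threshold for Coverage Maximization on Partition Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

When utility is additive, interactive local search finds an optimal base of a matroid by having a decision maker compare complete solutions. For coverage utilities, it guarantees about half of the optimum. We determine how many queries on complete solutions it takes to do better. Consider a partition matroid with $r$ parts of $m\ge r$ elements each, and let $n=mr$. For every fixed $\rho\in(1/2,1)$, we prove that $n^{\Theta(\sqrt r)}$ evaluations of bases are necessary and sufficient to obtain a fraction $\rho$ of the optimum in expectation. The lower bound applies to all adaptive randomized procedures, including those that compare bases. For coverage utilities of curvature at most $c>0$, it holds for every fixed $\rho>1/(1+c)$. The upper bound holds on every strongly base orderable matroid. It uses exact utility values and unrestricted computation.

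## Introduction

Local search has an advantage over greedy search in interactive optimization: everything it shows to the Decision Maker (DM) is a complete solution. A DM may be able to judge a full committee or a connected network while having no reliable opinion about a fragment of one.

For additive utilities on a matroid, this restriction costs nothing in solution quality. Benabbou, Leroy, Lust and Perny (2021a) give an interactive local search that compares bases and returns a base whose max regret is below any prescribed threshold. They propose submodular utilities as the next step, with coverage as the motivating example, and pursue this direction in (Benabbou et al. 2021b). For monotone submodular utilities, a local optimum is only guaranteed half of the optimal value (Fisher, Nemhauser, and Wolsey 1978). The ratio $1-1/e$ is attainable (Calinescu et al. 2011; Filmus and Ward 2014), but those algorithms evaluate sets that are not bases.

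Pedramfar, Quinn and Aggarwal (2023) conjectured, in a continuous setting, that $1/2$ is optimal when only feasible points can be queried. The closest work to ours is a recent preprint (The Origin Matters 2027). It determines the optimal ratio when only bases can be queried, for general monotone submodular functions with or without a curvature bound. Its hard instances are on uniform matroids.

This leaves the case of coverage utilities, which are much more rigid. Their values are tied together by inclusion-exclusion, and they are easier to learn than general submodular functions (Chakrabarty and Huang 2012; Feldman and Kothari 2014). Filmus and Ward (2012) showed that exchanging a few elements at a time does not lift ordinary local search much above $1/2$ on coverage functions. However, this does not exclude a procedure that infers the value of distant bases from the answers it has received.

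We show that such inference is possible, and we locate the point at which it starts to work. On partition matroids of rank $r$ with $r$ parts of equal size at least $r$, any fixed improvement over $1/2$ requires $n^{\Omega(\sqrt r)}$ queries on bases. With $n^{O(\sqrt r)}$ exact evaluations of bases, any fixed ratio below $1$ can be reached. To our knowledge, neither bound was known.

The square root comes from polynomial approximation, as in approximate inclusion-exclusion (Linial and Nisan 1990; Kahn, Linial, and Samorodnitsky 1996). Our lower bound hides a base in the manner of Nemhauser and Wolsey (1978), using signed weights on square numbers in the manner of Špalek (2008). The new step turns these signed weights into a coverage function with nonnegative weights while keeping a gap of almost two. Our upper bound combines the small Fourier norm of coverage functions (Feldman and Kothari 2014) with Chebyshev approximation of exponentials (Sachdeva and Vishnoi 2014).

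We first define the query model. We then prove the lower bound and present the matching algorithm. The last technical section combines the two and derives a consequence for minimax regret.

## Coverage Utilities and Queries on Bases

**Matroids.** Let $\mathcal M$ be a matroid of rank $r$ on a ground set $\mathcal S$ of size $n\ge2$, with set of bases $\mathcal B$. We write $\mathcal M_{r,m}$ for the partition matroid with parts $P_1,\dots,P_r$ of size $m\ge2$, whose bases contain one element of each part. It models a committee with one seat per district. It is also the graphic matroid of a path in which every edge has $m$ parallel copies.

A matroid is *strongly base orderable* if, for all $B,B'\in\mathcal B$, there is a bijection $\sigma:B\setminus B'\to B'\setminus B$ such that
$$B_X=(B\setminus X)\cup\sigma(X)$$
is a base for every $X\subseteq B\setminus B'$. Uniform and partition matroids have this property. So do transversal matroids, which include scheduling matroids (Schrijver 2003, Section 42.6c).

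**Coverage utilities.** A coverage function is given by a finite set of *targets* $z$, each with a weight $u_z\ge0$ and a set $A_z\subseteq\mathcal S$ of elements that cover it:
$$w(X)=\sum_z u_z\,\mathbf 1[X\cap A_z\neq\emptyset].$$
Let $w^*=\max_{B\in\mathcal B}w(B)$. The function has *multiplicity* at most $k$ if $|A_z\cap B|\le k$ for all targets $z$ and bases $B$. The multiplicity is always at most $r$.

Write $w(e\mid X)=w(X\cup\{e\})-w(X)$. The function has *curvature* at most $c$ if $w(e\mid X)\ge(1-c)\,w(\{e\})$ whenever $e\notin X$ (Conforti and Cornuéjols 1984). Additive functions have curvature $0$, and every coverage function has curvature at most $1$.

**Definition 1.** *A base procedure knows the matroid and a class of utilities containing $w$. It may ask for the exact value $w(B)$ of bases $B$, adaptively and using randomness, and it returns a base. It has ratio $\rho$ if the returned base has expected value at least $\rho w^*$ for every $w$ in the class. Its cost is the largest number of queries made in any run.*

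Two evaluations simulate a comparison. Lower bounds for base procedures therefore apply to every strategy that asks the DM to compare bases, whether or not these bases are neighbors.

**Local search.** We recall the standard guarantee. Let $B$ be a base, let $O$ be an optimal base, and put $D=\sum_{e\in B\setminus O}w(e\mid B\setminus\{e\})$, so that $D\le w(B)$. The elements of $B\setminus O$ can be matched with those of $O\setminus B$ by feasible single swaps. By submodularity, the gains of these swaps sum to at least
$$w(B\cup O)-w(B)-D\ \ge\ w^*+(1-c)D-w(B)-D\ \ge\ w^*-(1+c)w(B).$$
Moving $O(r\log(1/\varepsilon))$ times to the best of $B$ and its neighbors thus gives ratio $1/(1+c)-\varepsilon$. This uses $O(nr^2\log(1/\varepsilon))$ comparisons of bases.

## A Lower Bound for Queries on Bases

We construct coverage functions that are exactly constant on all bases sharing at most $q$ elements with a hidden base, while the hidden base is worth almost twice as much. Let
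$$H(q)=m^{q+1}\Big/\binom r{q+1}.$$

**Proposition 1.** *Let $0<\varepsilon\le1/2$, let $20/\varepsilon\le k\le r$, and put $q=\lfloor\sqrt{\varepsilon k/20}\rfloor$. Suppose that a base procedure on $\mathcal M_{r,m}$ has cost $Q$ and ratio $1/2+\varepsilon$ for coverage functions of multiplicity at most $k$. Then*
$$Q+1\ge\frac\varepsilon2\,H(q).$$

The construction uses the following signed weights. Take integers $M\ge17$, $L\ge2M$ and $q\ge1$. Put $a_l=Ll^2$ and $N=\{0,1,2,M,a_1,\dots,a_q\}$, and define
$$\nu_a=\frac{\prod_{b\in N\setminus\{0\}}b}{\prod_{b\in N\setminus\{a\}}(b-a)}\qquad(a\in N).$$
Then $\nu_0=1$, and the signs alternate along $N$. Let $N^+$ and $N^-$ be the sets of $a\in N$ with $a\ge2$ for which $\nu_a$ is positive and negative, respectively. In particular, $2\in N^+$ and $M\in N^-$. Finally, let
$$\gamma=\sum_{a\in N^-}(a-1)|\nu_a|,\qquad \beta=\sum_{a\in N^+\setminus\{2\}}\binom a2\nu_a.$$

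**Lemma 1.** *The following statements hold.*

- *(a) $\sum_{a\in N}\nu_a\,p(a)=0$ for every polynomial $p$ of degree at most $q+2$.*
- *(b) $\sum_{a\in N^+}(a-1)\nu_a=1+\gamma$.*
- *(c) $\gamma\le17/M$ and $\beta\le14M/L$.*

*Proof.* Up to a nonzero factor, the sum in (a) is the coefficient of degree $q+3$ in the Lagrange interpolant of $p$ at the $q+4$ points of $N$. This interpolant is $p$ itself, so the coefficient vanishes. Taking $p(a)=a-1$ gives (b).

For (c), we have $M/a_l\le1/(2l^2)$ and
$$\prod_{l\ge1}\Big(1-\frac1{2l^2}\Big)\ge\frac12\Big(1-\sum_{l\ge2}\frac1{2l^2}\Big)\ge\frac13.$$
Therefore
$$|\nu_M|=\frac2{(M-1)(M-2)}\prod_{l=1}^q\frac{a_l}{a_l-M}\le\frac6{(M-1)(M-2)}.$$
Factoring each difference of squares gives
$$\prod_{j\ne l}\frac{a_j}{|a_j-a_l|}=\prod_{j\neq l}\frac{j^2}{|j-l|\,(j+l)}=\frac{2\,(q!)^2}{(q-l)!\,(q+l)!}\le2,$$
where $j$ ranges over $\{1,\dots,q\}$. Since $(a_l-1)(a_l-2)\ge a_l^2/2$ and $a_l-M\ge a_l/2$, it follows that
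$$|\nu_{a_l}|\le\frac{4M}{(a_l-1)(a_l-2)(a_l-M)}\le\frac{16M}{a_l^3}.$$
Summing these bounds, we obtain
$$\gamma\le\frac6{M-2}+\frac{16M}{L^2}\sum_{l\ge1}l^{-4}\le\frac{17}M,\qquad \beta\le\frac{8M}L\sum_{l\ge1}l^{-2}\le\frac{14M}L.\qquad\square$$

**Lemma 2.** *Suppose that $Lq^2\le k\le r$. For every base $O$ of $\mathcal M_{r,m}$, there is a coverage function $w_O$ of multiplicity at most $k$ such that*
$$w_O(B)=1+\gamma\ \text{ for every base $B$ with } |B\cap O|\le q,\qquad w_O(O)=2+\gamma.$$
*Moreover, the optimal value of $w_O$ does not depend on $O$.*

*Proof.* Let $o_i$ be the element of $O$ in $P_i$. For a permutation $\pi$ of $\{1,\dots,r\}$, define two kinds of sets:
$$F_{\pi,a}=\{o_{\pi(1)},\dots,o_{\pi(a)}\},\qquad G_{\pi,t}=F_{\pi,t-1}\cup\big(P_{\pi(t)}\setminus\{o_{\pi(t)}\}\big).$$
Put $\alpha=1-\sum_{a\in N^-}|\nu_a|$. Lemma 1(c) gives $\alpha\ge1-\gamma\ge0$. For every $\pi$, create the following targets, with all weights divided by $r!$:

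- one target with covering set $F_{\pi,1}$ and weight $\alpha$;
- for each $a\in N^-$, one target with covering set $F_{\pi,a}$ and weight $|\nu_a|$;
- for each $a\in N^+$ and each $t\in\{2,\dots,a\}$, one target with covering set $G_{\pi,t}$ and weight $\nu_a$.

All weights are nonnegative. Each covering set meets at most $Lq^2$ parts, so the multiplicity is at most $k$.

Fix a base $B$ and draw $\pi$ uniformly at random. Let $\tau$ be the first position $t$ with $o_{\pi(t)}\in B$, and let $\tau=\infty$ if there is none. The base meets $F_{\pi,a}$ exactly when $\tau\le a$. Since $B$ contains one element of every part, it meets $G_{\pi,t}$ exactly when $\tau\ne t$. Furthermore,
$$\sum_{t=2}^a\mathbf 1[\tau\ne t]=(a-1)+\mathbf 1[\tau\le1]-\mathbf 1[\tau\le a].$$
Lemma 1(a) gives $\sum_a\nu_a=0$, hence $\alpha+\sum_{a\in N^+}\nu_a=-\nu_1$. Adding up all targets and using Lemma 1(b), we get
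$$w_O(B)=1+\gamma-\sum_{a\in N}\nu_a\Pr[\tau\le a]=1+\gamma+\sum_{a\in N}\nu_a\Pr[\tau>a].$$

Let $j=|B\cap O|$. The event $\tau>a$ says that the $j$ parts on which $B$ and $O$ agree all lie in the last $r-a$ positions. Thus
$$w_O(B)=1+\gamma+\sum_{a\in N}\nu_a\binom{r-a}j\Big/\binom rj.\tag{1}$$
On $\{0,\dots,r\}$, the binomial coefficient $\binom{r-a}j$ is a polynomial in $a$ of degree $j$. The sum therefore vanishes for $j\le q$, by Lemma 1(a). For $j=r$, only the term $a=0$ remains, and it equals $1$. Finally, (1) depends on $B$ and $O$ only through $j$, so the optimal value is the same for all $O$. $\square$

*Proof of Proposition 1.* Take $M=\lceil9/\varepsilon\rceil$ and $L=2M$. Then $M\ge18$ and $L\le20/\varepsilon$, so $Lq^2\le k$ and Lemma 2 applies. The common optimal value $w^*$ of the functions $w_O$ satisfies
$$\frac{1+\gamma}{w^*}\le\frac{1+\gamma}{2+\gamma}\le\frac12+\frac\gamma4\le\frac12+\frac\varepsilon2.\tag{2}$$

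Draw $O$ uniformly from $\mathcal B$. By a union bound over sets of $q+1$ parts, any fixed base shares more than $q$ elements with $O$ with probability at most $1/H(q)$.

Fix the random choices of the procedure, and run it while answering $1+\gamma$ to every query, for at most $Q$ queries. This defines at most $Q+1$ bases, including the output if there is one, and none of them depends on $O$. With probability at least $1-(Q+1)/H(q)$, they all share at most $q$ elements with $O$. In that event, the run on $w_O$ is identical and its output has value $1+\gamma$. Otherwise, the output has value at most $w^*$.

Averaging over $O$ and the random choices, the ratio is at most $1/2+\varepsilon/2+(Q+1)/H(q)$. The result follows. $\square$

The same construction works arbitrarily close to the additive case.

**Proposition 2.** *Let $0<c\le1$, $0<\varepsilon\le1/2$ and $(34/\varepsilon)^2\le k\le r$, and put $q=\lfloor\varepsilon\sqrt k/34\rfloor$. Suppose that a base procedure on $\mathcal M_{r,m}$ has cost $Q$ and ratio $1/(1+c)+\varepsilon$ for coverage functions of curvature at most $c$ and multiplicity at most $k$. Then $Q+1\ge\frac\varepsilon2H(q)$.*

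*Proof.* Take $M=\lceil33/\varepsilon\rceil\le34/\varepsilon$ and $L=M^2$, so that $Lq^2\le k$. Let $\zeta=65/M$. Lemma 1(c) gives $3\gamma+\beta\le\zeta$.

Call a target *shared* if its covering set has at least two elements. We bound the weight of the shared targets of $w_O$ covered by a single element $e$.

- If $e\notin O$, then $e$ lies in $G_{\pi,t}$ for a fraction $1/r$ of the permutations, and in no set $F_{\pi,a}$. By Lemma 1(b), the weight is $(1+\gamma)/r$.
- If $e\in O$, then $e$ lies in $F_{\pi,a}$ for a fraction $a/r$ of the permutations, and in $G_{\pi,t}$ for a fraction $(t-1)/r$. Lemma 1(b) gives $\nu_2\le1+\gamma$, so the weight is
$$\frac1r\Big(\sum_{a\in N^-}a|\nu_a|+\nu_2+\beta\Big)\le\frac{1+3\gamma+\beta}r.$$

In both cases the weight is at most $(1+\zeta)/r$.

Put $\kappa=(1+\zeta)(1-c)/c$. Give every element an additional target of weight $\kappa/r$ that only this element covers. Unshared targets contribute to every marginal value of their element. Each marginal value is therefore at least a fraction $\kappa/(\kappa+1+\zeta)=1-c$ of the singleton value, and the new function has curvature at most $c$.

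The value of every base has increased by $\kappa$. Inequality (2) is thus replaced by
$$\frac{1+\gamma+\kappa}{2+\gamma+\kappa}\le\frac{1+\zeta}{1+\zeta+c}\le\frac1{1+c}+\frac\zeta4\le\frac1{1+c}+\frac\varepsilon2.$$
The rest of the proof of Proposition 1 applies unchanged. $\square$

Note that Proposition 1 does not need one target per permutation. Whether a base covers a target depends only on the set $J$ of parts where it agrees with $O$. It suffices to preserve the values for $|J|\le q$ and for $J=\{1,\dots,r\}$. By Carathéodory's theorem for cones, this can be done by reweighting at most $1+\sum_{j\le q}\binom rj$ of the targets, in the same way for every $O$. For fixed $q$, the hard functions can thus have polynomially many targets.

**Example 1.** The mechanism is already visible with $N=\{0,1,2\}$ and $\nu=(1,-2,1)$. Equation (1) becomes
$$w_O(B)=1+\binom j2\Big/\binom r2,\qquad j=|B\cap O|.$$
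A base disjoint from $O$ is then a local optimum worth half of $w^*$. However, a query containing two elements of $O$ reveals them.

Adding a single point $M$ to $N$, with $4\le M\le r$, gives
$$\nu=\Big(1,\ -\frac{2M}{M-1},\ \frac M{M-2},\ -\frac2{(M-1)(M-2)}\Big).$$
Pairs of elements of $O$ are now invisible, and the ratio has only risen to $M/(2M-2)$. Each further point hides one more order of interaction.

## An Extrapolated Local Search Algorithm

We now show that the square root cannot be improved for base procedures. The idea is to evaluate all bases within $q$ swaps of the current one, and to use these values to predict the effect of a much larger random move.

Assume that $\mathcal M$ is strongly base orderable, and fix an exchange bijection for each ordered pair of bases. Given $B$ and $B'$, let $D=B\setminus B'$ and $g(X)=w(B_X)$ for $X\subseteq D$. For $x\in(0,1)$, let $X_x$ contain each element of $D$ independently with probability $x$. Define the linear operator
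$$(\mathcal Lg)(X)=\frac12\sum_{e\in D}\big(g(X)-g(X\,\Delta\,\{e\})\big).$$
For a real polynomial $P$ of degree at most $q$, put
$$\mathrm{Est}(B,B')=(P(\mathcal L)g)(\emptyset).$$
Each application of $\mathcal L$ looks one swap further. Hence $\mathrm{Est}(B,B')$ depends only on the values of bases within $q$ swaps of $B$.

**Algorithm 1: Extrapolated Local Search** (parameters $x,P,q,T$)

```
1  B ← any base;
2  repeat T times
3  |  Ask for w(C) for every base C with |C \ B| ≤ q;
4  |  Select a base B' maximizing Est(B, B');
5  |  Draw X ⊆ B \ B', keeping each element with probability x;
6  |  B ← (B \ X) ∪ σ(X);
7  end
8  return B;
```

**Proposition 3.** *On a strongly base orderable matroid, for coverage functions of multiplicity at most $k$, the parameters of Algorithm 1 can be chosen to give either of the following guarantees.*

- *(a) For $0<\varepsilon\le1/32$, ratio $1/2+\varepsilon$ at cost $n^{O(\sqrt{\varepsilon k\log(1/\varepsilon)}+\log(1/\varepsilon))}$.*
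- *(b) For $0<\varepsilon\le1/2$, ratio $1-\varepsilon$ at cost $n^{O(\sqrt{(k/\varepsilon)\log(1/\varepsilon)})}$, with non-adaptive queries.*

The proof needs two lemmas. The first reduces prediction to a problem in one variable.

**Lemma 3.** *If $|P(h)-(1-2x)^h|\le\eta$ for $h=0,\dots,2k$, then for all bases $B,B'$,*
$$\big|\mathrm{Est}(B,B')-\mathbb E\,g(X_x)\big|\le4\eta w^*.$$

*Proof.* Expand $g=\sum_{Y\subseteq D}\hat g(Y)\chi_Y$, where $\chi_Y(X)=(-1)^{|X\cap Y|}$.

Targets not covered by $B\cup B'$ contribute nothing to $g$. For any other target $z$, consider the indicator that $B_X$ misses $A_z$. It is either identically zero or a product of at most $|A_z\cap B|+|A_z\cap B'|\le2k$ factors of the form $(1\pm\chi_{\{e\}})/2$. Such a product has degree at most $2k$, and the absolute values of its coefficients sum to at most $1$. Consequently $\hat g(Y)=0$ for $|Y|>2k$, and
$$\sum_Y|\hat g(Y)|\le2\,w(B\cup B')\le4w^*.$$
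Since $\mathcal L\chi_Y=|Y|\chi_Y$ and $\mathbb E\,\chi_Y(X_x)=(1-2x)^{|Y|}$, we have
$$\mathrm{Est}(B,B')-\mathbb E\,g(X_x)=\sum_Y\hat g(Y)\big(P(|Y|)-(1-2x)^{|Y|}\big).$$
The claim follows. $\square$

The second lemma supplies the polynomial. It is a Chebyshev truncation of the usual kind. We give a proof because the number $1-2x$ may be negative.

**Lemma 4.** *Let $\xi=e^{-\lambda}$ be real, where $\lambda\in\mathbb C$ and $\mathrm{Re}\,\lambda>0$. Let $\Lambda\ge1$ and $s^2=\max\{\Lambda,\ k|\lambda|^2/\mathrm{Re}\,\lambda\}$. There is a real polynomial $P$ of degree at most $q=\lceil2s\sqrt\Lambda\rceil$ such that*
$$|P(h)-\xi^h|\le\frac{2|\lambda|}{\mathrm{Re}\,\lambda}\,e^{-\Lambda}\qquad(h=0,\dots,2k).$$

*Proof.* Choose the real number $d\ge k$ with $s^2=d|\lambda|^2/\mathrm{Re}\,\lambda$. Put $\mu=d\lambda$ and $\mu_1=\mathrm{Re}\,\mu$, so that $s^2=|\mu|^2/\mu_1$.

Every $h\in\{0,\dots,2k\}$ equals $d(1-\cos\varphi)$ for some real $\varphi$. Then $\xi^h=G(\varphi)$, where $G(\varphi)=e^{-\mu(1-\cos\varphi)}$. The function $G$ is entire, even and $2\pi$-periodic, so $G(\varphi)=b_0+2\sum_{j\ge1}b_j\cos j\varphi$.

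Let $\theta=\sqrt\Lambda/s\le1$. Shifting the contour in the Fourier integral gives
$$|b_j|\le\frac{e^{-j\theta}}{2\pi}\int_{-\pi}^{\pi}|G(\varphi-\mathrm i\theta)|\,d\varphi.$$
We have $|G(\varphi-\mathrm i\theta)|=e^{-\mu_1+R\cos(\varphi-\varphi_0)}$ for some real $\varphi_0$, where $R^2=\mu_1^2+|\mu|^2\sinh^2\theta$. Since $\sinh^2\theta\le2\theta^2$,
$$\mu_1\le R\le\mu_1+s^2\theta^2=\mu_1+\Lambda.$$
The inequality $1-\cos\varphi\ge2\varphi^2/\pi^2$ on $[-\pi,\pi]$ yields
$$\frac1{2\pi}\int_{-\pi}^\pi e^{-R(1-\cos\varphi)}d\varphi\le\sqrt{\frac\pi{8R}}\le\mu_1^{-1/2}.$$
Thus $|b_j|\le\mu_1^{-1/2}e^{\Lambda-j\theta}$. As $q\theta\ge2\Lambda$, we obtain
$$2\sum_{j>q}|b_j|\le\frac{2e^{-\Lambda}}{\theta\sqrt{\mu_1}}\le\frac{2|\mu|}{\mu_1}\,e^{-\Lambda}=\frac{2|\lambda|}{\mathrm{Re}\,\lambda}\,e^{-\Lambda}.$$
The series truncated at $j=q$ is a polynomial of degree at most $q$ in $\cos\varphi=1-h/d$. Its real part is the required polynomial. $\square$

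*Proof of Proposition 3.* Let $O$ be an optimal base, and consider the random move from $B$ towards $B'=O$. A target remains or becomes covered with probability

- at least $x$ if $O$ covers it;
- at least $1-x\ge(1-x)^2$ if $B$ covers it;
- at least $1-x(1-x)=x+(1-x)^2$ if both cover it.

For the last case, take one covering element from $B$ and one from $O$. If either lies in $B\cap O$, or if they are matched with each other, the target is always covered. Otherwise both are absent with probability $x(1-x)$.

This move therefore has expected value at least $xw^*+(1-x)^2w(B)$. Suppose that $P$ satisfies the hypothesis of Lemma 3 with $8\eta\le x$. Apply that lemma both to $O$ and to the base selected in line 4. If $y_t$ denotes the expected value of $w(B)/w^*$ after $t$ rounds (the case $w^*=0$ is trivial), we obtain
$$y_{t+1}\ge x-8\eta+(1-x)^2y_t.\tag{3}$$
Since $y_0\ge0$, this implies
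$$y_T\ge\frac{(x-8\eta)\big(1-(1-x)^{2T}\big)}{x(2-x)}\ge\frac1{2-x}-\frac{8\eta}x-(1-x)^{2T}.\tag{4}$$
Each round makes at most $(n+1)^{2q}$ queries.

For (a), take $x=8\varepsilon$, $\eta=\varepsilon^2/2$ and $T=\lceil\ln(2/\varepsilon)/(2x)\rceil$. Since $1/(2-x)\ge1/2+2\varepsilon$, inequality (4) gives $y_T\ge1/2+\varepsilon$. Here $1-2x=e^{-\lambda}$ with $0<\lambda\le32\varepsilon$. Lemma 4 with $\Lambda=\ln(2/\eta)$ provides $P$ with
$$q=O\big(\sqrt{\varepsilon k\log(1/\varepsilon)}+\log(1/\varepsilon)\big).$$
The factor $T$ is absorbed in the stated cost.

For (b), take $x=1-\varepsilon/2$, $\eta=\varepsilon/16$ and $T=1$. Inequality (3) gives $y_1\ge1-\varepsilon$. Here $1-2x=e^{-\lambda}$ with $\lambda=-\ln(1-\varepsilon)+\mathrm i\pi$, so $\mathrm{Re}\,\lambda\ge\varepsilon$ and $|\lambda|\le4$. Lemma 4 with $\Lambda=\ln(8/(\varepsilon\eta))$ provides $P$ with $q=O(\sqrt{(k/\varepsilon)\log(1/\varepsilon)})$. There is only one round, so the queries are non-adaptive. $\square$

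Note that line 4 ranges over all bases and that the estimates rely on exact values. Algorithm 1 establishes a query bound and is not intended as a practical elicitation method.

**Example 2.** Take the first function of Example 1 and a base $B$ disjoint from $O$. For $B'=O$, the function $g$ has degree two, so $P(h)=1-2xh+4x^2\binom h2$ makes the estimate exact. No double swap gains more than $1/\binom r2$. Yet these small gains give $\mathrm{Est}(B,O)=1+x^2$, and they identify $O$ as the best direction.

## Resulting Query Bounds

**Fixed ratios.** Combining the two previous sections gives the threshold announced in the introduction.

**Proposition 4.** *Fix $c\in(0,1]$ and $\rho\in(1/(1+c),1)$. On $\mathcal M_{r,m}$ with $m\ge r$ and $r$ sufficiently large, the least cost of a base procedure with ratio $\rho$ for coverage functions of curvature at most $c$ is $n^{\Theta(\sqrt r)}$. The implicit constants depend only on $c$ and $\rho$. The case $c=1$ is the class of all coverage functions.*

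*Proof.* The upper bound is Proposition 3(b) with $k=r$ and $\varepsilon=1-\rho$. For the lower bound, apply Proposition 2 with $k=r$ and $\varepsilon=\rho-1/(1+c)$, so that $q=\Theta(\sqrt r)$. We have
$$H(q)\ge\Big(\frac{m(q+1)}{er}\Big)^{q+1}.$$
Since $m\ge r$ implies $m/\sqrt r\ge n^{1/4}$, the right-hand side is $n^{\Omega(\sqrt r)}$. $\square$

**Small improvements.** The bounds also track the size of the improvement. Suppose that $m\ge r^2$, $k\le r$ and $20/k\le\varepsilon\le1/32$. Then $m/r\ge n^{1/3}$ and $(\varepsilon/2)(m/r)\ge10$. Using $H(q)\ge(m/r)^{q+1}$, Propositions 1 and 3(a) place the least cost of ratio $1/2+\varepsilon$, for multiplicity at most $k$, between
$$n^{\frac13\lfloor\sqrt{\varepsilon k/20}\rfloor}\qquad\text{and}\qquad n^{O(\sqrt{\varepsilon k\log(1/\varepsilon)}+\log(1/\varepsilon))}.$$

**Minimax regret.** The lower bound also limits what regret-based elicitation can certify. Let $W$ be the set of coverage functions with $w^*\le1$ that agree with the DM's answers, and let
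$$MMR(\mathcal B,W)=\min_{B\in\mathcal B}\ \sup_{w\in W}\,\big(w^*-w(B)\big).$$
Take $\varepsilon$ and $q$ as in Proposition 1, with $k=r$. Suppose that the DM has expressed indifference in $Q$ comparisons of bases, as happens when the true utility is $|X|/r$.

If $2Q+1<H(q)$, then for any recommendation $B$, the union bound provides a base $O$ sharing at most $q$ elements with $B$ and with every base shown. The function $w_O$, normalized to have optimum $1$, belongs to $W$. Inequality (2) then gives
$$MMR(\mathcal B,W)\ge\frac{1-\varepsilon}2.$$
If the utility is known to be additive, $r(m-1)$ comparisons of bases suffice to bring this value to zero.

## Conclusion

We have examined how far interactive local search can be improved for coverage utilities when the DM only sees complete solutions. On partition matroids with $r$ parts of equal size at least $r$, any fixed improvement over its guarantee requires $n^{\Omega(\sqrt r)}$ queries, for every fixed positive curvature bound. With exact evaluations, $n^{O(\sqrt r)}$ queries suffice for any fixed ratio below $1$. The exactness obtained by Benabbou et al. (2021a) with polynomially many comparisons of bases therefore does not extend to coverage utilities.

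Two questions remain open. Our lower bound applies to comparisons, but our algorithm needs values, and we do not know whether $n^{O(\sqrt r)}$ comparisons of bases suffice. The algorithm also needs strong base orderability, so spanning trees in general graphs might require more queries than partition matroids do.
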